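# Heavy-tailed Differentially Private Stochastic Convex Optimization from Aggregate Gradients at an Additive Oracle Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for differentially private stochastic convex optimization (DP-SCO) with heavy-tailed (HT) gradients usually clip every sample, or every micro-batch, in every iteration. We study algorithms that see the data only through weighted sums of gradients, and we count these aggregate calls. We show that the cost of controlling outliers can be added to the cost of optimization instead of multiplying it.

Under $(\epsilon,\delta)$-DP, for non-smooth convex losses with a bounded $k$-th gradient moment ($k\ge2$) and any convex regularizer, we attain normalized excess loss $\tilde{\mathcal O}(\alpha)$ with $\tilde{\mathcal O}(\min\{\alpha^{-2},d\}+d/(\epsilon n\alpha^2))$ calls. This holds down to $\alpha=(\epsilon n)^{-1/2}+(\sqrt d/(\epsilon n))^{1-1/k}$, the optimal rate when $k=2$ or $\epsilon$ is constant. For $\epsilon n\ge d$, the number of calls matches the non-private lower bound up to logarithms.

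Under $\rho$-concentrated DP, any non-trivial accuracy requires $\Omega(\min\{\sqrt{d/\rho},\,d/\log(nd)\})$ calls. For $k=2$ and smooth, strongly convex losses whose condition number $\kappa$ is below $n\sqrt{\rho/d}$ by a polylogarithmic factor, $\tilde{\mathcal O}(\sqrt\kappa+\sqrt{d/\rho})$ calls give the optimal rate up to logarithms.

## 1 Introduction

Let $s_1,\dots,s_n$ be independent samples from an unknown distribution $\mathcal P$. Regularized DP-SCO asks for a private approximate solution of

$$\min_{x\in\mathcal X}\ \mathcal F(x):=F(x)+g(x),\qquad F(x):=\mathbb E_{s\sim\mathcal P}[f(x;s)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D$, the **fidelity** $f(\cdot;s)$ is convex, and $g:\mathbb R^d\to\mathbb R$ is a convex, possibly **non-differentiable regularization (NDR)**. The **excess population loss (EPL)** of an output $\hat x$ is $\mathbb E\,\mathcal F(\hat x)-\min_{\mathcal X}\mathcal F$.

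With heavy tails, one record can contribute an arbitrarily large gradient. The usual remedy is to clip each sample gradient. However, one backward pass of automatic differentiation returns only a weighted sum of gradients, and per-sample information is a well-known overhead of private training (Bu et al., 2021; Ponomareva et al., 2023).

The NDR-HT method (Anonymous) suggests an attractive alternative for model (1). It uses only the full-batch gradient and clips the step size, aiming at the optimal EPL after logarithmically many iterations. This raises a basic question: **how many aggregate gradients does private heavy-tailed optimization need?**

The standard approach splits the data into $N$ micro-batches and clips each of them in each of $T$ iterations, which costs $NT$ calls. We replace this product by a sum (see Table 1).

Table 1: Aggregate calls needed for the optimal EPL in the 2-heavy-tailed setting, without logarithmic factors. Here $K:=\min\{\epsilon n/\sqrt d,\,d\}$ is the non-private complexity at the same accuracy.

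| Method | Fidelity | Privacy | Calls |
|---|---|---|---|
| Per-sample clipping (Asi et al., 2024) | Convex | $\rho$-CDP | $\max\{n^2,n^3\rho/d\}$ |
| Clipping $\sqrt d$ micro-batches in each of $K$ steps | Convex | $(\epsilon,\delta)$-DP | $K\sqrt d$ |
| **Theorem 1** | Convex, with NDR | $(\epsilon,\delta)$-DP | $K+\sqrt d$ |
| **Theorem 2 (lower bound)** | Quadratic | $\rho$-CDP | $\min\{\sqrt{d/\rho},\,d\}$ |
| **Theorem 3** | Smooth, strongly convex, $\kappa\lesssim n\sqrt{\rho/d}$, with NDR | $\rho$-CDP | $\sqrt\kappa+\sqrt{d/\rho}$ |

Our contributions are as follows.

**1.** We replace clipping by **random eviction**. It privately answers $T$ adaptive gradient queries on $N$ micro-batches with $\tilde{\mathcal O}(T+N)$ calls in total, provided that $N$ exceeds $\sqrt T$ by a polylogarithmic factor. Its privacy and cost hold for all data and all losses, including non-convex ones.

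**2.** We deduce that, for $\epsilon n\ge d$, approximate DP costs only logarithmic factors in the number of calls for non-smooth heavy-tailed convex optimization. This holds throughout the accuracy range of Theorem 1.

**3.** We show that concentrated DP (CDP) behaves differently. In the smooth, strongly convex, 2-heavy-tailed setting of NDR-HT, and in the parameter range of Corollary 2, there is a threshold at $\sqrt{d/\rho}$ calls. Below it the EPL is of trivial order, and polylogarithmically above it the EPL is near-optimal.

## 2 Preliminaries and Related Works

### 2.1 Preliminaries

Two data sets are neighboring if they differ in one record. Privacy must hold for all data sets.

**Definition 1** (Dwork et al., 2006; Bun & Steinke, 2016). An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on neighboring data sets satisfy $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$. It is $\rho$-CDP if their Rényi divergence of every order $a>1$ is at most $a\rho$.

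**Definition 2** (Aggregate call). A call specifies $x\in\mathbb R^d$ and $w\in\mathbb R^n$ and returns $\sum_iw_i\nabla f(x;s_i)$, where $\nabla f$ is a fixed measurable choice of subgradient. Calls may be adaptive and randomized. They are the only access to the data. Other computations, including those involving $g$ and $\mathcal X$, are not counted.

**Assumption 1** ($k$-heavy tails). Every $f(\cdot;s)$ is $\omega$-strongly convex with $\omega\ge0$. For some $k\ge2$, the quantity $L_s:=\sup_{x\in\mathcal X}\|\nabla f(x;s)\|$ satisfies $\mathbb E L_s^k\le G^k$.

**Assumption 2** (Smoothness). We have $\omega>0$, and every $f(\cdot;s)$ is $L$-smooth on $\mathbb R^d$. We write $\kappa:=L/\omega$.

Assumption 1 implies that $F$ is $G$-Lipschitz on $\mathcal X$ and that $\omega D\le2G$.

All norms are Euclidean, and $\operatorname{clip}_R$ is the projection onto the centered ball of radius $R$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set

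$$\Lambda:=\lceil C_0\log(nd/\delta)\rceil,\qquad J:=\lceil\log_2n\rceil,$$

where $C_0$ is a sufficiently large constant, and $\delta:=1/n$ in statements about CDP. The notation $\tilde{\mathcal O}$ hides powers of $\Lambda$. A probability or event is **rare** if the probability is at most $(nd)^C2^{-\Lambda}$. A union of polynomially many rare events is rare, and rare probabilities are at most $\delta n^{-10}$.

### 2.2 Related works

Lowy & Razaviyayn (2023), Asi et al. (2024) and Lowy (2026) determine the HT rates up to logarithms. For convex losses and small $\delta$, the minimax EPL under $(\epsilon,\delta)$-DP is

$$GD\min\Big\{1,\ \frac1{\sqrt n}+\Big(\frac{\sqrt d}{\epsilon n}\Big)^{1-1/k}\Big\}.\tag{2}$$

For strongly convex losses with $k=2$ and $\rho\le1$, the CDP rate is $(G^2/\omega)\min\{1,\sqrt d/(n\sqrt\rho)\}$. These algorithms inspect individual records or users at every step.

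Batch and micro-batch clipping are discussed by van Dijk et al. (2022) and Ponomareva et al. (2023). Amplification by subsampling lowers the usual count from $NT$ to about $T+N\sqrt T$, which still couples the two costs. Bu et al. (2021) estimate all sample gradient norms from Jacobian-vector products. These return one number per record and are not available in Definition 2. Menart & Nikolov (2025) study the number of individual gradient evaluations. Steinke & Steinke (2025) use packing to bound the number of evaluations of a scalar black-box statistic, which is the closest precedent for Theorem 2.

Our upper bounds use several known ideas:

- Feldman & Zrnic (2021) retire records whose individual privacy budgets are spent. Their rule needs each record's gradient norm at each step.
- Andoni et al. (2011) introduce precision sampling, which we use to find the evicted records.
- Tsfadia et al. (2022) and Lowy (2026) filter data without releasing the center. Lowy also uses privacy to control the bias at adaptive iterates.
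- Feldman et al. (2020) and Asi et al. (2024) develop the localization scheme behind Lemma 1.

The new ingredient is an eviction rule whose execution cost can be charged to the evictions themselves, and which remains private although the center depends on the data.

## 3 Methodology

### 3.1 Approximate privacy

A **unit** is a group of records. Unit $j\in[N]$ has average gradient $v_j(x)$, so any linear combination of the $v_j(x)$ costs one call.

Algorithm 1 tolerates occasional large deviations. A unit at normalized distance $z$ from the current mean is permanently evicted with probability $1-e^{-\varphi(z)}$, where

$$\varphi(z):=\begin{cases}e^{\Lambda(z-4)}/T,&0\le z\le4,\\ z^2/(16T),&z\ge4.\end{cases}\tag{3}$$

The quadratic branch serves two purposes. The privacy loss of a unit is governed by its sum of $z^2$, and so is the cost of searching for evictions. Eviction limits both.

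---

**Algorithm 1:** Private gradients by random eviction

**Require:** Units $1,\dots,N$, radius $r$, horizon $T$. Set $A=[N]$ and $\sigma=\Lambda^2r\sqrt T/N$.

For $t=1,\dots,T$:

1. Receive $x_t$, which may depend on earlier outputs, and write $v_j=v_j(x_t)$.
2. For $l=J,J-1,\dots,0$, perform the following **audit**:
   - Halt if $|A|+\mathcal N(0,N^2/\Lambda^2)<N/2$.
   - Set $\bar v=0$ if $l=J$ or $A=\emptyset$. Otherwise set $\bar v=|A|^{-1}\sum_{j\in A}v_j$.
   - For $j\in A$, let $z_j=\|v_j-\bar v\|/(2^lr)$ and draw $E_j\sim\mathrm{Exp}(1)$. Remove from $A$ all $j$ with $\varphi(z_j)\ge E_j$.
3. Output $\hat g_t=\bar v+\sigma\xi_t$, where $\xi_t\sim\mathcal N(0,I_d)$ and $\bar v$ is the center used in the last audit.

---

Propositions 1–3 assume $\Lambda^6\sqrt T\le N\le n$ and allow arbitrary maps $v_j$. The first shows that most of the $z_j$ never need to be computed.

**Proposition 1.** *Algorithm 1 has an implementation that always makes $\mathcal O(\Lambda^2T+\Lambda^5N)$ calls. On every input, it agrees with Algorithm 1 outside a rare event. Each unit takes part in $\mathcal O(\Lambda^3)$ calls per step.*

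See Appendix A.1 for the proof.

**Proposition 2.** *The output sequence of this implementation is $(1/2,\delta')$-DP with respect to replacing one unit, where $\delta'$ is rare.*

See Appendix A.2 for the proof.

**Proposition 3.** *Outside a rare event, the following implication holds. Suppose that there are a set $H\subseteq[N]$, numbers $B_j\ge r$ with $B:=\sum_{j\in H}B_j\le rN/10$, and vectors $\theta_t$ with $\|\theta_t\|\le nr$, such that at every step reached,*

$$\|v_j(x_t)-\theta_t\|\le r\quad(j\notin H),\qquad \|v_j(x_t)-\theta_t\|\le B_j\quad(j\in H).$$

*Then the algorithm does not halt, and*

$$\hat g_t=\frac1N\sum_{j=1}^Nv_j(x_t)+\beta_t+\sigma\xi_t,\qquad\|\beta_t\|\le 3B/N.\tag{4}$$

See Appendix A.3 for the proof.

For example, take single records as units and suppose that their gradients stay below $r$. Algorithm 1 then produces the gradients of noisy full-batch gradient descent with $\tilde{\mathcal O}(T+n)$ calls in place of $Tn$. It remains private when this bound fails.

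To pass from gradients to EPL, we first replace $\mathcal X$ by $\{x\in\mathcal X:g(x)\le\min_{\mathcal X}g+GD\}$. This set contains every minimizer of $\mathcal F$, and $\mathcal F$ varies by at most $2GD$ on it. For $\omega>0$, define

$$x_{y,\mu}:=\arg\min_{x\in\mathcal X}\Big\{\mathcal F(x)+\frac\mu2\|x-y\|^2\Big\}.$$

**Lemma 1.** *Let $\eta\ge G/\sqrt n$, $\mu_0=0$, and $\mu_j=2^j\omega$ for $j\ge1$. Let $y_{-1}\in\mathcal X$, and suppose that $y_0,\dots,y_J\in\mathcal X$ satisfy*

$$\|y_j-x_{y_{j-1},\mu_j}\|\le\eta/(\omega+\mu_j).$$

*Then $\hat x:=\arg\min_{x\in\mathcal X}\{g(x)+\frac{\mu_J}2\|x-y_J\|^2\}$ satisfies $\mathcal F(\hat x)-\min_{\mathcal X}\mathcal F\le4\eta^2/\omega$.*

See Appendix A.4 for the proof. Computing each $y_j$ from the outputs of Algorithm 1 gives our main result.

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and*

$$\alpha_*:=\frac1{\sqrt{\epsilon n}}+\Big(\frac{\sqrt d}{\epsilon n}\Big)^{1-1/k}\le\alpha\le1.$$

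*There is an $(\epsilon,\delta)$-DP algorithm that makes*

$$\tilde{\mathcal O}\Big(\min\{\alpha^{-2},d\}+\frac d{\epsilon n\alpha^2}\Big)$$

*calls and, under Assumption 1, has EPL $\tilde{\mathcal O}(\min\{GD\alpha,\ G^2\alpha^2/\omega\})$.*

See Appendix A.5 for the proof. Up to constants, $\alpha_*$ is the rate in (2) when $k=2$ or $\epsilon$ is constant.

**Corollary 1.** *Let $\omega=0$, $\epsilon n\ge d$, and $\Lambda^C\alpha_*\le\alpha\le c$. Under $(\epsilon,\delta)$-DP, the worst-case number of calls needed for EPL $\alpha GD$ is $\min\{\alpha^{-2},d\}$ up to powers of $\Lambda$. This is also the number needed without privacy.*

See Appendix A.6 for the proof.

### 3.2 Concentrated privacy

Algorithm 1 absorbs rare failures into $\delta$. Under CDP, no algorithm can achieve the same guarantee.

**Theorem 2.** *Let $d\ge24$, $\omega>0$ and $k\ge2$. There is a quadratic fidelity with $\kappa=1$, on a ball and with $g=0$, for which the following holds. Suppose that the weight vectors used by a $\rho$-CDP algorithm always span a space of dimension at most*

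$$Q\le c\min\Big\{\sqrt{d/\rho},\ \frac d{\log(nd)}\Big\}.$$

*Then its EPL is at least $cG^2/(k\omega)$ for some distribution satisfying Assumption 1. In particular, this applies to every algorithm making at most $Q$ calls.*

See Appendix A.7 for the proof. An EPL of $2G^2/\omega$ is attainable without data, by minimizing $g$. In contrast, when $\epsilon n\ge d\ge\Lambda^C$, Theorem 1 reaches any fixed fraction of this value with polylogarithmically many calls.

NDR-HT uses only the all-ones weight vector. Hence, for $d\ge C(\rho+\log n)$, it cannot be both $\rho$-CDP and accurate, whatever its iteration count. Its stated bound involves a contraction factor $\bar\kappa$, which the claim of optimality treats as a constant. Its step sizes are $\mathcal O(1/n)$, however, so its analysis gives only $1-\bar\kappa=\mathcal O(1/n)$.

Under smoothness, the cost in Theorem 2 need only be paid polylogarithmically many times. Algorithm 2 estimates the gradient robustly at one point. It then runs a non-private solver on a gradient-corrected objective of the kind used by Shamir et al. (2014).

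---

**Algorithm 2:** A $\rho$-CDP approximation of $x_{y,\mu}$

**Require:** Block size $m$, gradient accuracy $\eta$. Set $\lambda=\omega+\mu$ and $R=2G/\omega$, and choose any $z\in\mathcal X$.

While $R\ge8\eta/\lambda$:

1. On a fresh block, compute a $\rho$-CDP estimate $\hat g$ of $\nabla F(z)$ from $\lceil\Lambda^2\sqrt{d/\rho}\rceil$ micro-batches.
2. On another fresh block $\mathcal B$, with empirical loss $F_{\mathcal B}$, define
$$\Phi(x)=F_{\mathcal B}(x)+\langle\hat g-\nabla F_{\mathcal B}(z),x\rangle+g(x)+\tfrac\mu2\|x-y\|^2.$$
Compute $\tilde x$ with $\|\tilde x-x^+\|\le\|z-x^+\|/m$, where $x^+=\arg\min_{\mathcal X}\Phi$.
3. Draw $\xi\sim\mathcal N(0,I_d)$. Replace $z$ by the projection onto $\mathcal X$ of
$$z+\operatorname{clip}_R(\tilde x-z)+\frac{8\kappa R}{m\sqrt{2\rho}}\,\xi,$$
and halve $R$.

**Ensure:** $z$.

---

**Theorem 3.** *Let Assumptions 1 and 2 hold with $k=2$. Let $\rho\le1$ and $\kappa\le n\sqrt\rho/(\Lambda^C\sqrt d)$. There is a $\rho$-CDP algorithm with EPL*

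$$\tilde{\mathcal O}\Big(\frac{G^2}\omega\cdot\frac{\sqrt d}{n\sqrt\rho}\Big)$$

*that makes $\tilde{\mathcal O}(\sqrt\kappa+\sqrt{d/\rho})$ calls. These calls involve $\tilde{\mathcal O}(n\sqrt\kappa)$ sample gradients in total.*

See Appendix A.8 for the proof. Theorems 2 and 3 immediately give the threshold.

**Corollary 2.** *In the setting of Theorem 3, suppose also that $d\ge24$, $\kappa\le d/\rho$ and $\rho\ge\log^2(nd)/d$. With at most $c\sqrt{d/\rho}$ calls, the minimax EPL is $\Theta(G^2/\omega)$. With $\tilde{\mathcal O}(\sqrt{d/\rho})$ calls, it is optimal up to logarithms.*

## 4 Conclusions and Future Works

Heavy-tailed private optimization does not require inspecting every record or micro-batch at every step. Under approximate DP with $\epsilon n\ge d$, random eviction matches the non-private number of aggregate calls up to logarithms. Under CDP, polynomially many calls in $d$ are unavoidable, and their cost is additive under the conditions of Theorem 3.

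These results concern oracle complexity. We have not optimized the logarithmic factors or run experiments. We do not determine the best dependence on $d/(\epsilon n)$ when $d>\epsilon n$, or whether an additive bound holds for non-smooth losses under CDP. For $k>2$ and small $\epsilon$, Theorem 1 also has $(\epsilon n)^{-1/2}$ where (2) has $n^{-1/2}$.

# A Appendix

We use three standard concentration bounds, each valid outside a rare event. See Pinelis (1994) for the first two.

- For fixed vectors and independent random signs, $\|\sum_j\pm u_j\|^2\le C\Lambda\sum_j\|u_j\|^2$.
- A sum of $b$ independent centered vectors, each bounded by $U$ and with second moment at most $V^2$, has norm at most $C(V\sqrt{b\Lambda}+U\Lambda)$.
- For adapted $X_q\in[0,1]$ with conditional means $m_q$, the martingale Chernoff bounds give

$$\sum X_q\le2\sum m_q+\Lambda,\qquad\sum m_q\le2\sum X_q+2\Lambda.\tag{5}$$

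### A.1 Proof of Proposition 1

*Proof.* There are at most $\Lambda T$ audits. Outside a rare event, every $E_j$ exceeds $\varphi(3)=e^{-\Lambda}/T$. The implementation halts if this fails.

**One audit.** One call gives $\bar v$. For $j\in A$, set

$$\zeta_j=\varphi^{-1}(E_j),\qquad u_j=\frac{v_j-\bar v}{2^lr\zeta_j},$$

and set $u_j=0$ for $j\notin A$. Unit $j$ must be evicted exactly when $\|u_j\|\ge1$. Any linear combination of the $u_j$ costs one call.

Arrange the units as the leaves of a balanced binary tree. At a node with leaf set $I$, let $\nu(I)$ be the largest norm among $\Lambda$ independent random-sign sums $\sum_{j\in I}\pm u_j$. Start at the root, and examine the children of every node with $\nu(I)\ge1$. At a leaf, $\nu=\|u_j\|$ exactly.

Since $\max\{\|a+u\|,\|a-u\|\}\ge\|u\|$, each sum has norm at least $\max_{j\in I}\|u_j\|$ with probability at least $1/2$. Thus, outside a rare event, all nodes satisfy

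$$\max_{j\in I}\|u_j\|^2\le\nu(I)^2\le C\Lambda\sum_{j\in I}\|u_j\|^2.$$

The left inequality shows that every eviction is found. Put $X_j=\min\{1,\|u_j\|^2\}$. By the right inequality, each level of the tree has at most $C\Lambda\sum_jX_j$ nodes with $\nu\ge1$. The audit therefore costs $\mathcal O(\Lambda+\Lambda^3\sum_jX_j)$ calls. Each unit takes part in $\mathcal O(\Lambda^2)$ of them.

**Amortization.** Let $p_j=\max\{z_j^2,16\}/(16T)\ge1/T$. If $E_j\ge1/T$, then $\zeta_j^2=16TE_j$. Otherwise $p_j/E_j\ge1$. In both cases $X_j\le\min\{1,p_j/E_j\}$. Integrating over $E_j$ gives

$$\mathbb E[X_j\mid\text{past}]\le(2+\log T)\min\{1,p_j\}\le C\Lambda\Big(\frac1T+1-e^{-\varphi(z_j)}\Big).$$

Here $1-e^{-\varphi(z_j)}$ is the conditional probability of eviction. At most $N$ evictions occur in the whole run. By (5), these probabilities therefore sum to $\mathcal O(N)$ over all audits and active units. The terms $1/T$ sum to at most $\Lambda N$.

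A second use of (5) bounds the total of all $X_j$ by $\mathcal O(\Lambda^2N)$. Hence the run costs $\mathcal O(\Lambda^2T+\Lambda^5N)$ calls outside a rare event. The implementation halts if it would exceed this budget. ∎

### A.2 Proof of Proposition 2

*Proof.* By Proposition 1, it suffices to analyze Algorithm 1 itself. Fix a unit $i$. We compare the run with a reference run that starts from $A=[N]\setminus\{i\}$. Two inputs that differ only in unit $i$ have the same reference run.

The *transcript* consists of the noisy counts, the evictions of all units other than $i$, and the outputs.

**Step 1: the influence of unit $i$.** Let $A^\circ=A\setminus\{i\}$, with mean $\bar v^\circ$. In an audit with $l<J$ and $i\in A$, we have $\bar v-\bar v^\circ=(v_i-\bar v)/|A^\circ|$. The normalized shift of the center is therefore

$$\Delta:=\frac{\|\bar v-\bar v^\circ\|}{2^lr}=\frac{z_i}{|A^\circ|}.$$

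In all other audits, $\Delta=0$. The following three facts hold outside a rare event.

- All count noises are at most $N/6$ in absolute value. Hence $|A^\circ|\ge N/4$ whenever the count test is passed.
- The sum of $\varphi(z_i)$ over the audits that $i$ survives is at most $\Lambda$. Indeed, the exponential of this sum, times the indicator of survival, is a non-negative martingale of mean one.
- Every $E_j$ is at most $\Lambda$, so every survivor of an audit has $z_j\le4\sqrt{\Lambda T}$. At the next, halved scale, every active unit then has $z_j\le16\sqrt{\Lambda T}$.

Use $z^2\le16+16T\varphi(z)$ in the audits that $i$ survives, and use the third fact in the audit that evicts it. This gives

$$\sum z_i^2\le300\Lambda T,\tag{6}$$

where the sum runs over audits with $l<J$ in which $i$ is active.

Modify the run as follows. After the count test in an audit with $l<J$, silently remove $i$ if $|A^\circ|<N/4$ or if this audit would violate (6). The modified run differs from the real one only on a rare event. On every transcript, it satisfies

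$$\sum\Delta^2\le C\Lambda T/N^2.\tag{7}$$

Now condition on all exponential variables of unit $i$. Its status, and hence each $\Delta$, becomes a function of the preceding transcript.

**Step 2: one audit.** Let $a=4\Lambda+1$. For laws $P,P'$, write $M(P,P')=\log\mathbb E_{P'}(dP/dP')^a$. The bounds below hold in both directions.

An eviction is the event that a Poisson variable with mean $\varphi(z_j)$ is positive. Consider Poisson laws with means $\phi,\phi'$, and let $s=\log(\phi/\phi')$. If $|as|\le1$, then

$$M=\phi'\big(e^{as}-1-a(e^s-1)\big)\le a^2\phi's^2\le9a^2\big(\sqrt\phi-\sqrt{\phi'}\big)^2.$$

By (3), $\log\varphi$ is $\Lambda$-Lipschitz and $\sqrt\varphi$ is $(\Lambda/\sqrt T)$-Lipschitz. Each $z_j$ differs by at most $\Delta$ between the two runs. Moreover, $a\Lambda\Delta\le1$ by (7) and $N\ge\Lambda^6\sqrt T$.

By independence and data processing, the evictions in one audit contribute at most $9a^2\Lambda^2N\Delta^2/T$ to $M$. A noisy count contributes at most $a^2\Lambda^2/N^2$. An output contributes at most $a^2r^2\Delta^2/\sigma^2$, where $\Delta$ belongs to the audit with $l=0$.

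**Step 3: composition.** By (7), on every transcript these conditional bounds sum to at most

$$Ca^2\Big(\frac{\Lambda^3}N+\frac{\Lambda^3T}{N^2}+\frac1{\Lambda^3}\Big)\le\frac C\Lambda\le\log2.$$

The $a$-th power of the likelihood ratio, divided by the exponential of the accumulated bounds, is a supermartingale. Hence $M\le\log2$ for the full transcripts.

By Markov's inequality, the privacy loss exceeds $1/4$ with probability at most $2e^{-(a-1)/4}=2e^{-\Lambda}$, in either direction. The resulting $(1/4,2e^{-\Lambda})$-indistinguishability is preserved when we average over the conditioned variables. Undoing the modification, and comparing both neighboring inputs with the reference run, proves the claim. ∎

### A.3 Proof of Proposition 3

*Proof.* Outside a rare event, all $E_j>\varphi(3)$, all count noises are at most $N/6$ in absolute value, and the implementation is exact.

We show by induction that no unit outside $H$ is evicted. Since $|H|\le B/r\le N/10$, the induction hypothesis gives $|A|\ge0.9N$, so the count test is passed. For $l=J$, every $j\notin H$ has $z_j\le2$. For $l<J$,

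$$\|\bar v-\theta_t\|\le r+B/(0.9N)\le2r,$$

so every $j\notin H$ has $z_j\le3$. These units survive.

Finally, the full mean minus $\bar v$ equals $N^{-1}\sum_{j\notin A}(v_j-\bar v)$. Each summand has norm at most $B_j+2r\le3B_j$. ∎

### A.4 Proof of Lemma 1

*Proof.* Write $x_j=x_{y_{j-1},\mu_j}$. Then $x_0$ minimizes $\mathcal F$, and $\|y_j-x_j\|\le\eta/(2^j\omega)$. For $j\ge1$, optimality of $x_j$ gives

$$\mathcal F(x_j)\le\mathcal F(x_{j-1})+\tfrac{\mu_j}2\|x_{j-1}-y_{j-1}\|^2\le\mathcal F(x_{j-1})+2^{1-j}\eta^2/\omega.$$

Thus $\mathcal F(x_J)-\min\mathcal F\le2\eta^2/\omega$. Optimality of $\hat x$ and the Lipschitz continuity of $F$ give

$$\begin{aligned}\mathcal F(\hat x)-\mathcal F(x_J)&\le\tfrac{\mu_J}2\|x_J-y_J\|^2-\tfrac{\mu_J}2\|\hat x-y_J\|^2+G\|\hat x-y_J\|+G\|x_J-y_J\|\\&\le\mu_J\|x_J-y_J\|^2+G^2/\mu_J\le2\eta^2/\omega.\end{aligned}$$

Adding the two bounds proves the lemma. ∎

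### A.5 Proof of Theorem 1

*Proof.* If $\epsilon n<\Lambda^{20}$, then $\alpha\ge\Lambda^{-10}$ and a minimizer of $g$ meets the bound. We therefore assume $\epsilon n\ge\Lambda^{20}$.

**Step 1: reductions and privacy.** Fix $x_0\in\mathcal X$. If $\omega\ge G\alpha/D$, move $\frac\omega2\|x-x_0\|^2$ from $f$ to $g$. This at most triples $G$. Otherwise, reset $\omega=G\alpha/D$ and add this quadratic to $g$. This changes the objective by at most $GD\alpha/2$.

Now $g$ is $\omega$-strongly convex, $\omega D\le2G$, and $g$ varies by $\mathcal O(GD)$ on $\mathcal X$. It suffices to obtain EPL $\tilde{\mathcal O}(G^2\alpha^2/\omega)$.

Choose $\lfloor\epsilon n/2\rfloor$ records uniformly at random and divide them into $\mathcal O(\Lambda^2)$ disjoint blocks of size $m\ge c\epsilon n/\Lambda^2$. Each block is used in one run of Algorithm 1, with

$$T=\min\{\lceil\alpha^{-2}\rceil,3d\Lambda\},\qquad N=\min\Big\{m,\Big\lceil\Lambda^6\sqrt T+\frac d{\epsilon n\alpha^2}\Big\rceil\Big\}.$$

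Since $T\le2\epsilon n$, we have $N\ge\Lambda^6\sqrt T$. After discarding at most half of each block, we may assume that $m=Nb$, with $b$ records per unit.

Proposition 1 gives the stated number of calls. Proposition 2 and disjointness give $(1/2,\delta)$-DP on the subsample. Sampling a fraction $p$ improves the first parameter to $\log(1+p(e^{1/2}-1))$ (Balle et al., 2018), which is at most $\epsilon$.

It remains to approximate $x_{y,\mu}$ for $\mu\le2n\omega$. Put $\lambda=\omega+\mu$ and $\psi(x)=g(x)+\frac\mu2\|x-y\|^2$. Let $F_{\mathcal B}$ be the empirical loss of a fresh block.

**Step 2: gradient accuracy.** Set

$$U=G\max\{(m/\sqrt d)^{1/k},100\sqrt b\},\qquad r=C\Lambda U/b.$$

Call a record *large* if $L_s>U$. Let $v_j'$ be $v_j$ with the gradients of large records replaced by zero. This truncation has bias at most $G^2/U\le U/b$. By Bernstein's inequality, for fixed $x$ the event $\|v_j'(x)-\nabla F(x)\|>r$ is rare.

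This remains true at the adaptive point $x_t$. Indeed, running the algorithm with an independent copy of unit $j$ makes $x_t$ independent of $v_j'$. By Proposition 2, the original probability is at most $e^{1/2}$ times the new one, plus $\delta'$. A union bound covers all $j$ and $t$.

Let $H$ consist of the units containing a large record. Let $B_j=r+b^{-1}\sum L_s$, where the sum is over the large records of unit $j$. Then

$$\mathbb EB\le(r+U/b)\,m(G/U)^k\le2r\min\{\sqrt d,\,N/10^4\}.$$

With probability at least $0.99$, we have $B\le\min\{200r\sqrt d,\ rN/10\}$. Proposition 3 then applies with $\theta_t=\nabla F(x_t)$ and yields

$$\hat g_t=\nabla F_{\mathcal B}(x_t)+\beta_t+\sigma\xi_t,\qquad\|\beta_t\|\le600\eta_0,\qquad\sigma=\Lambda^2\eta_0\sqrt{T/d},\tag{8}$$

where

$$\eta_0:=\frac{r\sqrt d}N\le C\Lambda G\Big[\Big(\frac{\sqrt d}m\Big)^{1-1/k}+\sqrt{\frac d{mN}}\Big]=\tilde{\mathcal O}(G\alpha).$$

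In the case $N=m$, the last estimate uses $\sqrt d/(\epsilon n)\le\alpha$.

With probability at least $0.99$, the block average of $L_s$ is at most $100G$. Outside a further rare event, we then have

$$\Gamma:=\max_t\|\hat g_t\|=\tilde{\mathcal O}(G+G\alpha\sqrt T).$$

**Step 3: choice of the query points.** Let $\ell_t(x)=\langle\hat g_t,x\rangle+\psi(x)$. We find points $x_t$ and probability weights $p_t$ such that

$$\max_{x\in\mathcal X}\sum_tp_t\big(\ell_t(x_t)-\ell_t(x)\big)=\tilde{\mathcal O}(G^2\alpha^2/\lambda).\tag{9}$$

Suppose first that $T=\lceil\alpha^{-2}\rceil$. Take $x_1=\arg\min_{\mathcal X}\psi$, $x_{t+1}=\arg\min_{\mathcal X}\sum_{q\le t}\ell_q$, and $p_t=1/T$. Strong convexity gives $\|x_t-x_{t+1}\|\le2\Gamma/(\lambda t)$. By the be-the-leader inequality, the regret is at most $\sum_t(\ell_t(x_t)-\ell_t(x_{t+1}))$. The $\psi$ terms telescope to a non-positive number, so the regret is at most $2\Gamma^2(1+\log T)/\lambda$. This proves (9).

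Otherwise $T=3d\Lambda$, and we use the centroid method with an accuracy certificate (Nemirovski et al., 2010). The tolerance of cutting planes to isotropic noise is also exploited by Marsden et al. (2025). Let $S_0=\mathcal X$, let $x_t$ be the centroid of $S_{t-1}$, and let

$$S_t=\{x\in S_{t-1}:\ell_t(x)<\ell_t(x_t)\}.$$

Volumes are taken in the affine hull of $\mathcal X$, and we stop if the volume becomes zero. The set $S_t$ is convex and omits $x_t$. By Grünbaum's inequality, each step multiplies the volume by at most $1-1/e$.

For any $x\in\mathcal X$, the set $(1-e^{-\Lambda})x+e^{-\Lambda}\mathcal X$ therefore contains a point that was removed at some step $t$. By convexity,

$$\ell_t(x_t)-\ell_t(x)\le e^{-\Lambda}\big(\max_{\mathcal X}\ell_t-\min_{\mathcal X}\ell_t\big)\le e^{-\Lambda}(nd)^CG^2/\omega\le G^2\alpha^2/\lambda.$$

The minimax theorem now provides weights satisfying (9). They depend on the data only through the private outputs.

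**Step 4: distance to the minimizer.** Let $x^\dagger$ minimize $F_{\mathcal B}+\psi$ on $\mathcal X$, and put $d_t=\|x_t-x^\dagger\|$. The vector $\xi_t$ is independent of $(x_t,x^\dagger)$. Thus $|\langle\xi_t,x_t-x^\dagger\rangle|\le2\sqrt\Lambda\,d_t$ outside a rare event.

Since $T\le3d\Lambda$, equation (8) and strong convexity give

$$\ell_t(x_t)-\ell_t(x^\dagger)\ge\tfrac\lambda2d_t^2-\tilde{\mathcal O}(G\alpha)\,d_t.$$

Together with (9), this shows that $\bar x=\sum_tp_tx_t$ is within $\tilde{\mathcal O}(G\alpha/\lambda)$ of $x^\dagger$.

Replacing a record $s$ by $s'$ moves $x^\dagger$ by at most $(L_s+L_{s'})/(\lambda m)$. By the replace-one identity, the expected generalization gap of $x^\dagger$ is at most

$$\frac{\mathbb E[L_s(L_s+L_{s'})]}{\lambda m}\le\frac{2G^2}{\lambda m}.$$

Strong convexity then gives $\mathbb E\|x^\dagger-x_{y,\mu}\|^2\le4G^2/(\lambda^2m)$. Altogether, with probability at least $0.9$, we have $\|\bar x-x_{y,\mu}\|\le\eta_1/\lambda$ for a known $\eta_1=\tilde{\mathcal O}(G\alpha)$ with $\eta_1\ge G\alpha$.

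Repeat this on $C\Lambda$ fresh blocks, and select an output that has a majority of the outputs within distance $2\eta_1/\lambda$. Outside a rare event, such an output exists and lies within $3\eta_1/\lambda$ of $x_{y,\mu}$. If a run halts or the selection fails, use $x_0$.

Lemma 1 now gives the required excess loss outside a rare event. That event contributes $\mathcal O(GDn^{-10})$ to the expectation, which is negligible. ∎

### A.6 Proof of Corollary 1

*Proof.* If $\epsilon n\ge d$ and $\alpha\ge\alpha_*$, then $d/(\epsilon n\alpha^2)\le\min\{\alpha^{-2},d\}$. The upper bound follows from Theorem 1 with $\alpha/\Lambda^C$ in place of $\alpha$.

For the lower bound, let $\mathcal P$ be a point mass. An aggregate call is then an ordinary subgradient query. Garg et al. (2021) show that minimizing a 1-Lipschitz convex function on the unit ball to error $\beta$, with probability $2/3$, requires $\Omega(\beta^{-2})$ randomized queries in dimension $\mathcal O(\beta^{-2})$. Apply this with $\beta=C\max\{\alpha,d^{-1/2}\}$ and use Markov's inequality. ∎

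### A.7 Proof of Theorem 2

*Proof.* Let $\gamma=G/(C\sqrt k)$, and take

$$f(x;s)=\tfrac\omega2\|x\|^2-\gamma\langle s,x\rangle,\qquad\mathcal X=\{x:\|x\|\le\gamma/\omega\}.$$

For $\|\theta\|\le1$, the law $\mathcal N(\theta,I_d/d)$ satisfies Assumption 1. The excess loss is $\frac{\gamma^2}{2\omega}\|\omega\hat x/\gamma-\theta\|^2$.

Let $\Theta$ be a $1/2$-separated subset of the unit ball with $|\Theta|\ge2^d$. The events $\mathcal E_\theta=\{\|\omega\hat x/\gamma-\theta\|<1/4\}$ are disjoint. Suppose that the EPL is at most $\gamma^2/(128\omega)$ for every $\theta\in\Theta$. Then each $\mathcal E_\theta$ has probability at least $3/4$ under its own distribution.

For $u\in\mathbb R^n$, consider the records $s_i=u_i\theta+\xi_i/\sqrt d$, with independent standard Gaussian $\xi_i$. Let $P_{u,\theta}$ be the joint law of the algorithm's random seed and its transcript. The i.i.d. case is $u=\mathbf 1$. The law $P_0$, for $u=0$, does not depend on $\theta$.

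A call is determined by $\sum_iw_is_i$. We may therefore assume that $1\le Q\le n$ and that the algorithm adaptively chooses exactly $Q$ orthonormal vectors $w_q$, the rows of a matrix $W$. Under $P_{u,\theta}$, it observes $\langle w_q,u\rangle\theta$ plus fresh $\mathcal N(0,I_d/d)$ noise.

Write the observations as $\langle w_q,\mathbf 1\rangle\theta+z_q/\sqrt d$, and set $\Delta=W(u-\mathbf 1)$. Then

$$\frac{dP_{u,\theta}}{dP_{\mathbf 1,\theta}}=\exp\Big(\sqrt d\sum_q\Delta_q\langle\theta,z_q\rangle-\frac d2\|\theta\|^2\|\Delta\|^2\Big).\tag{10}$$

**Every transcript has a sparse explanation.** Choose $Q$ columns of $W$ with the largest absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $W\mathbf 1=Wu$ for some $Q$-sparse $u$ with $\|u\|_\infty\le n$. Rounding its entries to multiples of $1/(Qd)$ gives $\|\Delta\|\le1/\sqrt{Qd}$. The rounded vector belongs to a fixed set $\mathcal U$ of size at most $(3n^3d)^Q$.

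Under $P_{\mathbf 1,\theta}$, we have $\sum_q\langle\theta,z_q\rangle^2\le4Q$ with probability at least $3/4$. On this event, (10) is at least $e^{-3}$ for some $u\in\mathcal U$. Hence

$$\sum_{u\in\mathcal U}P_{u,\theta}(\mathcal E_\theta)\ge e^{-3}/2.\tag{11}$$

**Packing.** For $u\in\mathcal U$, the data sets behind $P_{u,\theta}$ and $P_0$ differ in at most $Q$ records when they share the $\xi_i$. A $\rho$-CDP algorithm is $Q^2\rho$-CDP for groups of size $Q$ (Bun & Steinke, 2016). Using Rényi order two, Cauchy–Schwarz, and then averaging over the $\xi_i$, we obtain

$$P_{u,\theta}(\mathcal E_\theta)^2\le e^{2\rho Q^2}P_0(\mathcal E_\theta).$$

With (11), this gives $P_0(\mathcal E_\theta)\ge e^{-8-2\rho Q^2}|\mathcal U|^{-2}$. Summing over the disjoint events yields

$$d\log2\le8+2\rho Q^2+2Q\log(3n^3d).$$

For $d\ge24$ and small enough $c$, this contradicts the bound on $Q$. ∎

### A.8 Proof of Theorem 3

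*Proof.* We use Algorithm 2 to produce the points in Lemma 1. There are $\mathcal O(\Lambda^2)$ iterations in total, so we can take disjoint blocks of size $m=\lfloor cn/\Lambda^2\rfloor$. It suffices to make the use of each block $\rho$-CDP.

**Gradient estimate.** We use the shrinking-ball method of Biswas et al. (2020). Query the means $v_j$ of $N=\lceil\Lambda^2\sqrt{d/\rho}\rceil$ units of size $b=\lfloor m/N\rfloor$, and set $r=20G/\sqrt b$. By the Chebyshev and Chernoff inequalities, at least $99\%$ of the $v_j$ lie within $r$ of $\nabla F(z)$, outside a rare event.

Start with $\hat g=0$ and $R'=G$. While $R'\ge4r$, add to $\hat g$ the vector

$$\frac1N\sum_j\operatorname{clip}_{2R'}(v_j-\hat g)+\frac{4R'}N\sqrt{\frac\Lambda{2\rho}}\,\xi,$$

with a fresh standard Gaussian $\xi$, and then halve $R'$. There are at most $\Lambda$ rounds, and each is $(\rho/\Lambda)$-CDP. No new calls are needed.

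If the current error is at most $R'$, then outside a rare event the next error is at most

$$r+0.03R'+CR'/\Lambda\le R'/2.$$

The final error is therefore at most $\eta:=4r$, and $\eta^2=\tilde{\mathcal O}(G^2\sqrt d/(n\sqrt\rho))$.

**Privacy of the update.** We first note that

$$\|v-v'\|\le\vartheta\|v\|\quad\Longrightarrow\quad\|\operatorname{clip}_Rv-\operatorname{clip}_Rv'\|\le2\vartheta R.\tag{12}$$

To see this, scale both vectors by $R/\max\{R,\|v\|,\|v'\|\}$. The scaled vectors are within $\vartheta R$ of each other. The longer one equals its clipped version, and the shorter one is within $\vartheta R$ of its clipped version.

Replacing one record of $\mathcal B$ changes $\Phi$ by a function whose gradient at $x$ has norm at most $2L\|x-z\|/m$. This holds however large the gradient of that record is, because its gradient at $z$ has been subtracted.

By strong convexity, the minimizer moves by at most $2\kappa\|x^+-z\|/m$. Apply (12) to this change and to the two solver errors. The sensitivity of $\operatorname{clip}_R(\tilde x-z)$ is at most $2R(2+2\kappa)/m\le8\kappa R/m$. Hence the update is $\rho$-CDP.

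**Accuracy.** Suppose that $\|z-x_{y,\mu}\|\le R$, which holds initially. The vectors $\nabla f(x_{y,\mu};s)-\nabla f(z;s)$ are bounded by $LR$ and have second moment at most $4G^2$. Bernstein's inequality and strong convexity give, outside a rare event,

$$\|x^+-x_{y,\mu}\|\le\frac1\lambda\Big(\eta+CG\sqrt{\frac\Lambda m}+\frac{CLR\Lambda}m\Big)\le\frac{2\eta}\lambda+\frac{C\kappa\Lambda R}m.$$

Both projections in the update are onto convex sets containing $x_{y,\mu}$. By (12), the solver error adds at most $2R/m$. The noise adds at most $C\kappa R\sqrt{d\Lambda/\rho}/m$ outside a rare event.

By the hypothesis on $\kappa$, the new distance is at most $2\eta/\lambda+R/4\le R/2$. Thus Algorithm 2 ends within $8\eta/\lambda$ of $x_{y,\mu}$. Lemma 1 gives excess loss $\mathcal O(\eta^2/\omega)$, and rare events contribute negligibly to the expectation.

**Cost.** Each iteration uses $N$ calls for $\hat g$. The accelerated proximal gradient method (Nesterov, 2013) computes $\tilde x$ with $\mathcal O(\sqrt\kappa\log(\kappa m))$ gradients of $F_{\mathcal B}$, each of which is one call. Every record belongs to only one block. Summing over the iterations gives both cost bounds. ∎
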